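\documentclass[a4paper,10pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[textwidth=14.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bc}{{\bf c}}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\KKT}{KKT}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sd}{sd}

\title{P-Tensors and the Topology of Solution Sets of \\ Tensor Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

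\begin{document}

\maketitle
\begin{abstract}
Ding, Luo and Qi proved that a complementarity problem given by a P-tensor has a nonempty compact solution set. This theorem is sharpened here to a complete classification of the solution sets up to homeomorphism, in every order $m\geq 3$. For a symmetric P-tensor, a connected solution set is shown to be contractible. For a symmetric P-tensor of order three, an isolated solution is shown to exist. These are the only restrictions: a nonempty compact triangulable space occurs for symmetric P-tensors of order $m\geq4$ exactly when it is contractible or disconnected, and for those of order three exactly when it has an isolated point. Without symmetry, every nonempty compact triangulable space occurs in every order $m\geq3$. The solution sets for symmetric strictly copositive tensors are classified as well.

  \vskip 12pt
  \noindent {\bf Key words.} { P-tensor, tensor complementarity problem, solution set, contractibility, simplicial collapse, standard quadratic program}

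  \vskip 12pt
  \noindent {\bf AMS subject classifications. }{15A69, 90C33, 90C20, 14P10, 57Q10}
\end{abstract}

%=====================================================================

\section{Introduction}

A classical theorem identifies the P-matrices as the matrices whose linear complementarity problems all have exactly one solution (see \cite{Cottle92}). The higher-order version of that problem is the tensor complementarity problem (TCP). For a real tensor $\ten{A}$ of order $m$ and dimension $n$ and a vector $\bq\in\R^n$, it asks for $\bx\in\R^n$ with
\begin{equation}\label{eq_tcp}
  \bx\geq{\bf 0},\quad \ten{A}\bx^{m-1}+\bq\geq{\bf 0},\quad \langle\bx,\ten{A}\bx^{m-1}+\bq\rangle=0 .
\end{equation}
We write $\SOL(\ten{A},\bq)$ for its solution set. P-tensors were introduced by Song and Qi \cite{Song15}. Ding, Luo and Qi \cite{Ding15} gave a definition which also admits odd orders, and proved that $\SOL(\ten{A},\bq)$ is nonempty and compact for every P-tensor $\ten{A}$ and every $\bq$.

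The same conclusion was later obtained under weaker hypotheses. Wang, Huang and Bai \cite{Wang16} proved it for R-tensors and ER-tensors, and Gowda \cite{Gowda17} for R$_0$-tensors of nonzero degree, with arbitrary lower-order terms allowed. Less is known about the shape of the solution set. Bai, Huang and Wang \cite{Bai16} showed that uniqueness fails for P-tensors and holds for strong P-tensors. Hieu \cite{Hieu19} proved generic finiteness. Conditions for finiteness and examples of infinite solution sets appear in \cite{Palpandi21,Sharma25}. These results do not tell which spaces take the place of the single point of the matrix case.

In this paper, we answer this question for every order, with and without symmetry. Up to homeomorphism, and with the dimension $n$ unrestricted, the solution sets are exactly the nonempty compact triangulable spaces listed below (Theorem \ref{thm_main}).
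\begin{center}
\begin{tabular}{r|l}
  \hline\hline
  Tensors & Spaces which occur \\
  \hline
  P-tensors of any fixed order $m\geq3$ & all \\
  symmetric P-tensors of any fixed order $m\geq4$ & contractible or disconnected ones \\
  symmetric P-tensors of order $3$ & those with an isolated point \\
  \hline\hline
\end{tabular}
\end{center}
Thus for symmetric P-tensors, which in even order are the symmetric positive definite tensors \cite{Song15}, the theorem of \cite{Ding15} holds with a strictly stronger conclusion. In all three cases, no further topological property can be added.

The closest results of this kind that we know of concern Nash equilibria. Datta \cite{Datta03} realized real algebraic varieties as sets of totally mixed equilibria, and Balkenborg and Vermeulen \cite{Balkenborg14} realized connected polyhedra as components of equilibrium sets. Levy \cite{Levy16} and Vigeral and Viossat \cite{Vigeral16} realized nonempty compact semialgebraic sets as projections of equilibrium sets. Here the whole solution set is prescribed. This is most delicate for symmetric tensors, where the solutions are the Karush--Kuhn--Tucker (KKT) points of a polynomial of fixed degree and every unwanted KKT point has to be removed.

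The paper proceeds as follows. Section 2 collects definitions and basic properties. The new restrictions for symmetric tensors are proved in Section 3. Quadratic programs on a simplex with a prescribed KKT set are constructed in Section 4, and P-tensors with a prescribed solution set in Section 5. The classification and some consequences are given in Section 6. Section 7 contains final remarks.

%=====================================================================

\section{Definitions and Basic Properties}

Let $[n]=\{1,\dots,n\}$ and $\supp(\bx)=\{i: x_i\neq0\}$. We write $\|\cdot\|$ for the Euclidean norm and ${\bf 1}$ for the all-one vector. As usual,
$$
(\ten{A}\bx^{m-1})_i=\sum_{i_2,\dots,i_m\in[n]}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad \ten{A}\bx^m=\langle\bx,\ten{A}\bx^{m-1}\rangle .
$$

\begin{definition}[P-tensor \cite{Ding15}]
  A tensor $\ten{A}$ of order $m\geq2$ is a P-tensor if every nonzero $\bx\in\R^n$ satisfies
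  \begin{equation}\label{eq_p}
    \max_{i\in[n]}\ x_i^{m-1}(\ten{A}\bx^{m-1})_i>0 .
  \end{equation}
\end{definition}

A tensor is \emph{positive definite} if $\ten{A}\bx^m>0$ for all $\bx\neq{\bf 0}$, and \emph{strictly copositive} if this holds for all nonzero $\bx\geq{\bf 0}$. A positive definite tensor has even order and is a P-tensor. For odd $m$, condition \eqref{eq_p} says that $(\ten{A}\bx^{m-1})_i>0$ for some $i\in\supp(\bx)$. Since \eqref{eq_p} need only be checked on the unit sphere, the P-tensors form an open set.

Every homogeneous polynomial map $F:\R^n\to\R^n$ of degree $m-1$ can be written as $F(\bx)=\ten{A}\bx^{m-1}$, and $\ten{A}$ can be taken symmetric if $F$ is the gradient of a form of degree $m$. Conditions \eqref{eq_tcp} and \eqref{eq_p} depend only on $F$, so we shall specify tensors by such maps.

\begin{theorem}[{\cite[Theorem 6.2 and Proposition 3.3]{Ding15}}]\label{thm_dlq}
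  For every P-tensor $\ten{A}$ and every $\bq$, the set $\SOL(\ten{A},\bq)$ is nonempty and compact. Every symmetric P-tensor is strictly copositive.
\end{theorem}

For a finite set $V$, let $\Delta_V=\{\bx\in\R^V_+:\sum_i x_i=1\}$, and let $\Delta_n=\Delta_{[n]}$.

\begin{definition}[KKT set]
  For a polynomial $f$ on $\R^V$, the set $\KKT(f)$ consists of all $\bx\in\Delta_V$ such that $\partial_if(\bx)=\min_{j\in V}\partial_jf(\bx)$ for every $i\in\supp(\bx)$. This minimum equals $\langle\bx,\nabla f(\bx)\rangle$ and is called the multiplier of $\bx$.
\end{definition}

Equivalently, $\langle\nabla f(\bx),\by-\bx\rangle\geq0$ for all $\by\in\Delta_V$. Hence $\KKT(f)$ depends only on the restriction of $f$ to $\Delta_V$, and it contains the minimizers of this restriction.

A \emph{complex} on $V$ is a family $K$ of subsets of $V$, called faces, which is closed under taking subsets. Not every element of $V$ has to be a vertex of $K$. Put $|K|=\{\bx\in\Delta_V:\supp(\bx)\in K\}$. The barycentric subdivision $\sd K$ is the complex whose faces are the chains of nonempty faces of $K$. It satisfies $|\sd K|\cong|K|$, where $\cong$ denotes homeomorphism.

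\begin{definition}[Triangulable space]
  A topological space is called triangulable if it is homeomorphic to $|K|$ for a complex $K$ on a finite set. In particular, triangulable spaces are compact in this paper.
\end{definition}

A complex with vertex set $V$ is a \emph{flag complex} if its minimal nonfaces have two elements. Barycentric subdivisions are flag, so every triangulable space comes from a flag complex. For a flag complex $K$ we use the form of Motzkin--Straus type \cite{Motzkin65}
$$
f_K(\bx)=\sum_{\{i,j\}\notin K}x_ix_j ,
$$
with the sum over two-element subsets of $V$. It is nonnegative on $\Delta_V$, and its zero set there is $|K|$.

We need three standard facts. The first two are Theorems 9.2.1 and 9.6.2 of \cite{BCR98}, and the third follows from Theorem A.7 of \cite{Hatcher02}.

\begin{lemma}[\cite{BCR98,Hatcher02}]\label{lem_tools}
  {\rm (i)} A compact semialgebraic set is triangulable. {\rm (ii)} A polynomial on a real affine space has finitely many critical values. {\rm (iii)} A triangulable subset of $\R^n$ is a retract of some open neighborhood.
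\end{lemma}

A point of $\KKT(f)$ with support $I$ is a critical point of $f$ on the affine hull of $\Delta_I$. So by (ii), $f$ takes finitely many values on $\KKT(f)$.

\begin{proposition}\label{prop_segment}
  If $\ten{A}$ is a P-tensor, then $\SOL(\ten{A},\bq)$ is nonempty and triangulable, and it contains no line segment of positive length.
\end{proposition}
\begin{proof}
  The first assertion follows from Theorem \ref{thm_dlq} and Lemma \ref{lem_tools}(i). Suppose that $\bx+t\by$ is a solution for all $t$ in an interval. Then for each $i$ the polynomial
  $$
  t\mapsto (x_i+ty_i)\big(\ten{A}(\bx+t\by)^{m-1}+\bq\big)_i
  $$
  vanishes identically. Its coefficient of $t^m$ is $y_i(\ten{A}\by^{m-1})_i$. Thus all these products are zero, and \eqref{eq_p} gives $\by={\bf 0}$.
\end{proof}

%=====================================================================

\section{Solution Sets for Symmetric Tensors}

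In this section $\ten{A}$ is symmetric and strictly copositive, which covers all symmetric P-tensors. Put $S=\SOL(\ten{A},\bq)$ and
$$
\varphi(\bx)=\tfrac1m\,\ten{A}\bx^m+\langle\bq,\bx\rangle ,\qquad\text{so that}\quad \nabla\varphi(\bx)=\ten{A}\bx^{m-1}+\bq .
$$
The sublevel sets of $\varphi$ in $\R^n_+$ are compact, so $\varphi$ attains its minimum $\varphi_*$ on $\R^n_+$. Every local minimizer on $\R^n_+$ lies in $S$. A solution with support $I$ is a critical point of $\varphi$ on $\R^I$, so $\varphi(S)$ is finite by Lemma \ref{lem_tools}(ii). In particular, $S$ is nonempty and compact, and hence triangulable. Complementarity gives
\begin{equation}\label{eq_value}
  \varphi(\bx)=\big(1-\tfrac1m\big)\langle\bq,\bx\rangle\qquad\text{for }\bx\in S .
\end{equation}

The first restriction comes from the deformation argument of critical point theory, carried out with projected gradient steps.

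\begin{theorem}\label{thm_contractible}
  Let $\ten{A}$ be a symmetric strictly copositive tensor of order $m\geq2$. The following are equivalent: {\rm (a)} $S$ is connected; {\rm (b)} $\langle\bq,\bx\rangle$ is constant on $S$; {\rm (c)} $S$ is contractible.
\end{theorem}
\begin{proof}
  Clearly (c) implies (a). By \eqref{eq_value} and the finiteness of $\varphi(S)$, (a) implies (b).

  Assume (b). Then $S=\{\bx\geq{\bf 0}:\varphi(\bx)=\varphi_*\}$. Let $C$ be the convex hull of $S$, and let
  $$
  \Lambda=\{\bx\geq{\bf 0}:\varphi(\bx)\leq\textstyle\max_C\varphi\}.
  $$
  This is a compact set containing $C$. Take a ball which contains all points within distance $\max_\Lambda\|\nabla\varphi\|$ of $\Lambda$, and a bound $\beta\geq1$ for the operator norm of $\nabla^2\varphi$ on this ball. Let $T(\bx)$ be the projection of $\bx-\beta^{-1}\nabla\varphi(\bx)$ onto $\R^n_+$. The map $T$ is continuous, and its set of fixed points is $S$. For $\bx\in\Lambda$, the properties of the projection give
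  $$
  \|T(\bx)-\bx\|\leq\|\nabla\varphi(\bx)\|,\qquad \langle\nabla\varphi(\bx),T(\bx)-\bx\rangle\leq-\beta\|T(\bx)-\bx\|^2 .
  $$
  Hence $T(\bx)$ lies in the ball, and Taylor's formula yields
  \begin{equation}\label{eq_descent}
    \varphi(T(\bx))\leq\varphi(\bx)-\tfrac{\beta}{2}\|T(\bx)-\bx\|^2 .
  \end{equation}
  In particular, $T(\Lambda)\subseteq\Lambda$.

  By Lemma \ref{lem_tools}(iii), there is a retraction $r:U\to S$ from an open neighborhood $U$ of $S$. The compact set $\Lambda\setminus U$ misses $S$, so it is contained in $\Lambda'=\{\bx\in\Lambda:\varphi(\bx)\geq\varphi_*+\gamma\}$ for some $\gamma>0$. The compact set $\Lambda'$ contains no fixed point of $T$. By \eqref{eq_descent}, $T$ therefore lowers $\varphi$ on $\Lambda'$ by at least a fixed positive amount, and it never raises $\varphi$ on $\Lambda$. So there is one integer $k$ with $T^k(\Lambda)\subseteq\Lambda\setminus\Lambda'\subseteq U$. Then $r\circ T^k$ retracts the convex set $C$ onto $S$, and $S$ is contractible.
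\end{proof}

In order three, the P-property gives more. We combine Proposition \ref{prop_segment} with an observation used by Ahmadi and Zhang \cite{Ahmadi22}: a cubic is constant on a line which carries two of its local minimizers.

\begin{theorem}\label{thm_isolated}
  Let $\ten{A}$ be a symmetric P-tensor of order three. Then distinct local minimizers of $\varphi$ on $\R^n_+$ have distinct supports, and each of them is an isolated point of $S$. In particular, $S$ has an isolated point, and the solution is unique if and only if $S$ is connected.
\end{theorem}
\begin{proof}
  Note first that if $\bx$ is a local minimizer, then so is every sufficiently close point of $\R^n_+$ with the same value of $\varphi$.

  Suppose that $\bx\neq\by$ are local minimizers with the same support. Then $\bx+t(\by-\bx)\geq{\bf 0}$ for $t$ in an open interval containing $[0,1]$. The polynomial $p(t)=\varphi(\bx+t(\by-\bx))$ has local minima at $0$ and $1$, and hence a third critical point between them. Since $\deg p'\leq2$, it is constant. So $\bx+t(\by-\bx)$ is a local minimizer, and thus a solution, for all small $t$. This contradicts Proposition \ref{prop_segment}.

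  It follows that there are finitely many local minimizers. Let $\bx$ be one of them. Since $\varphi(S)$ is finite, all solutions close enough to $\bx$ have the value $\varphi(\bx)$ and are therefore local minimizers. Hence $\bx$ is isolated in $S$.
\end{proof}

Strict copositivity is not enough for this theorem.

\begin{example}
  The third-order all-one tensor of dimension $n\geq2$ is symmetric and strictly copositive. Its solution set for $\bq=-{\bf 1}$ is $\Delta_n$, which has no isolated point.
\end{example}

%=====================================================================

\section{KKT Sets of Quadratic Forms on a Simplex}

We now turn to the converse statements. In this section we show that every nonempty triangulable space which is contractible or disconnected is the entire KKT set of a quadratic form. In the contractible case, the idea is to add the monomials belonging to nonfaces one at a time, with rapidly decreasing weights and in a suitable order.

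\begin{definition}[Realizable complex]\label{def_real}
  A complex $K$ on $V$ is called realizable if there are a family $\ten{N}$ of one- and two-element subsets of $V$ and weights $\omega_\rho>0$ $(\rho\in\ten{N})$ such that $K$ consists of the sets containing no member of $\ten{N}$, and
  $$
  f(\bx)=\sum_{\rho\in\ten{N}}\omega_\rho\prod_{i\in\rho}x_i\qquad\text{satisfies}\qquad \KKT(f)=|K| .
  $$
\end{definition}

For any positive weights, $|K|$ is the zero set of the nonnegative function $f$ on $\Delta_V$. So the inclusion $|K|\subseteq\KKT(f)$ is automatic. The complex of all subsets of $V$ is realizable, with $f=0$.

\begin{definition}[Reduction]
  A nonempty face $\sigma$ of $K$ is dominated by a vertex $v\notin\sigma$ if $\tau\cup\{v\}\in K$ for every face $\tau\supseteq\sigma$. Write $K-\sigma=\{\tau\in K:\sigma\not\subseteq\tau\}$. We say that $K$ reduces to $K'$ if $K'$ is obtained by finitely many steps $K\mapsto K-\sigma$, each deleting a dominated vertex or a dominated edge.
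\end{definition}

\begin{lemma}\label{lem_step}
  If $K$ is realizable and reduces to $K'$, then $K'$ is realizable.
\end{lemma}
\begin{proof}
  We may assume that $K'=K-\sigma$, where $\sigma$ has one or two elements and is dominated by $v$. Let $\ten{N}$ and $f$ be as in Definition \ref{def_real}, and put $f_\epsilon=f+\epsilon\prod_{i\in\sigma}x_i$. The family $\ten{N}\cup\{\sigma\}$ defines $K'$, so it suffices to show that $f_\epsilon$ vanishes on $\KKT(f_\epsilon)$ for some $\epsilon>0$.

  Assume on the contrary that for every $\epsilon>0$ there is $\bx=\bx(\epsilon)\in\KKT(f_\epsilon)$ with $f_\epsilon(\bx)>0$. By Euler's identity, its multiplier $\mu$ satisfies
  \begin{equation}\label{eq_mu}
    0<f_\epsilon(\bx)\leq\mu\leq2f_\epsilon(\bx).
  \end{equation}
  Let $n$ be the number of elements of $V$, $\delta=1/(4n)$, and $I=\{i:x_i\geq\delta\}$. If $I\in K'$, then every monomial of $f_\epsilon$ contains a variable with index outside $I$, and
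  $$
  f_\epsilon(\bx)\leq\sum_{i\notin I}x_i\,\partial_if_\epsilon(\bx)=\mu\sum_{i\notin I}x_i\leq\frac{\mu}{4}.
  $$
  This contradicts \eqref{eq_mu}. Thus $I\notin K'$.

  Choose a sequence $\epsilon\to0$ along which $I$ is constant and $\bx(\epsilon)$ converges to some $\bx^*$. Passing to the limit in $\langle\nabla f_\epsilon(\bx),\by-\bx\rangle\geq0$, we get $\bx^*\in\KKT(f)=|K|$. Hence $f(\bx^*)=0$, and $\mu\to0$ by \eqref{eq_mu}. Also $I\subseteq\supp(\bx^*)\in K$. Since $I\notin K'$, it follows that $\sigma\subseteq I$.

  Consider an index $j\neq v$ with $\{v,j\}\in\ten{N}$. Then $\sigma\cup\{j\}\notin K$, because otherwise domination would give $\sigma\cup\{j,v\}\in K$. So some $\rho\in\ten{N}$ is contained in $\sigma\cup\{j\}$, and $j\in\rho$ because $\sigma\in K$. As $\sigma\subseteq I$, we obtain $\partial_jf_\epsilon(\bx)\geq\omega_\rho\delta$. Far enough along the sequence this exceeds $\mu$, which forces $x_j=0$.

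  Since $\{v\}\notin\ten{N}$ and $v\notin\sigma$, the derivative $\partial_vf_\epsilon$ is a linear combination of these variables $x_j$. So eventually $\partial_vf_\epsilon(\bx)=0<\mu$. This is impossible, as $\mu$ is the smallest partial derivative.
\end{proof}

We next connect reductions with collapses. Suppose that a nonempty face $\sigma$ is properly contained in exactly one face $\tau$. Then $\tau$ is maximal and has one more vertex than $\sigma$. The removal of $\sigma$ and $\tau$ is an \emph{elementary collapse}, and a complex \emph{collapses} to every complex obtained from it by finitely many such steps. Whitehead \cite{Whitehead39} proved that a contractible complex has the simple homotopy type of a point. We use this theorem in the following standard form. (For the passage to this form, see also Lemma 1.4, Proposition 2.3 and Theorem 2.10 of \cite{Boulet10}.)

\begin{lemma}[\cite{Whitehead39}]\label{lem_whitehead}
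  For every contractible triangulable space $X$, there are finite complexes $K\subseteq L$ such that $|K|\cong X$ and $L$ collapses both to $K$ and to a vertex.
\end{lemma}

A complex $M$ is a \emph{cone} with apex $a$ if $a$ is a vertex and $\tau\cup\{a\}\in M$ for all $\tau\in M$. The treatment of barycentric subdivisions in the next two lemmas follows Boulet, Fieux and Jouve \cite[Proposition 1.7, Lemma 2.5 and Proposition 2.6]{Boulet10}. We give the details, since only deletions of dominated vertices and edges are available to us.

\begin{lemma}\label{lem_link}
  Let $u$ be a vertex of a complex $K$. If its link $\{\tau: u\notin\tau,\ \tau\cup\{u\}\in K\}$ equals $\sd M$ for a cone $M$, then $K$ reduces to $K-\{u\}$.
\end{lemma}
\begin{proof}
  Let $a$ be the apex. List the nonempty faces $\rho\neq\{a\}$ of $M$, beginning with those which do not contain $a$, in order of nonincreasing size. We delete the edges $\{u,\rho\}$ in this order. At each stage, the link of $u$ consists of the chains of faces not yet treated.

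  Let $\rho$ be the next face. If $a\notin\rho$, then every untreated face comparable with $\rho$ is either contained in $\rho$ or contains $\rho\cup\{a\}$. So $\{u,\rho\}$ is dominated by the untreated face $\rho\cup\{a\}$. If $a\in\rho$, then all untreated faces contain $a$, and $\{u,\rho\}$ is dominated by $\{a\}$. In the end the link has the single vertex $\{a\}$, which dominates $u$, and we delete $u$. Only faces containing $u$ have been removed.
\end{proof}

\begin{lemma}\label{lem_contractible}
  Every contractible triangulable space is homeomorphic to $|K|$ for a realizable complex $K$.
\end{lemma}
\begin{proof}
  Take $K\subseteq L$ from Lemma \ref{lem_whitehead}, with $L$ collapsing to the vertex $b$. Let $M=L\cup\{\tau\cup\{c\}:\tau\in L\}$ be the cone over $L$ with a new apex $c$. Replace each step $(\sigma,\tau)$ of the collapse of $L$ to $b$ by $(\sigma\cup\{c\},\tau\cup\{c\})$, and finish with $(\{c\},\{b,c\})$. This collapses $M$ to $L$. Hence $M$ collapses to $K$.

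  Let $V$ consist of the nonempty faces of $M$ and one more element $u$. Start with the complex of all subsets of $V$, and delete one by one the edges formed by two incomparable faces of $M$. Each is dominated by $u$. The result is the cone over $\sd M$ with apex $u$, which reduces to $\sd M$ by Lemma \ref{lem_link}.

  Now let $(\sigma,\tau)$, with $\tau=\sigma\cup\{a\}$, be an elementary collapse from a complex $M'$ to a complex $M''$. Every face of $M'$ comparable with $\sigma$ is contained in $\tau$. So the vertex $\sigma$ of $\sd M'$ is dominated by $\tau$, and we delete it. The link of $\tau$ is then the subdivision of the complex of proper subsets of $\tau$ other than $\sigma$. That complex is a cone with apex $a$, so $\tau$ can be deleted by Lemma \ref{lem_link}. Thus $\sd M'$ reduces to $\sd M''$.

  Altogether, the complex of all subsets of $V$ reduces to $\sd K$. By Lemma \ref{lem_step}, $\sd K$ is realizable as a complex on $V$.
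\end{proof}

\begin{theorem}\label{thm_quadratic}
  Let $X$ be a nonempty triangulable space which is contractible or disconnected. Then $X\cong\KKT(f)$ for some quadratic form $f$.
\end{theorem}
\begin{proof}
  If $X$ is contractible, take the polynomial provided by Lemma \ref{lem_contractible} and multiply its linear terms by $\sum_ix_i$. This does not change it on the simplex.

  If $X$ is disconnected, then $X\cong|K_0|\cup|K_1|$ for flag complexes $K_0,K_1$ with disjoint nonempty vertex sets $V_0,V_1$. For $k=0,1$, choose $a_k\in V_k$ and put
  $$
  f_k=f_{K_k},\qquad s_k=\sum_{i\in V_k}x_i,\qquad r_k=s_k-x_{a_k}.
  $$
  Then $0\leq\partial_{a_k}f_k\leq r_k$ at nonnegative points. Since $f_0$ takes finitely many values on $\KKT(f_0)\subseteq\Delta_{V_0}$, there is $\epsilon>0$ below all the positive ones. On $\Delta_{V_0\cup V_1}$, consider
  $$
  f=f_0+f_1+r_0r_1-\epsilon s_0^2 .
  $$
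  We claim that $\KKT(f)=|K_0|\cup|K_1|$.
  \begin{description}
    \item[\bf Case 1] Let $s_0=0$. All partial derivatives of $f$ at $\bx$ are nonnegative, and $\partial_{a_0}f(\bx)=0$. So $\bx$ is a KKT point if and only if $\langle\bx,\nabla f(\bx)\rangle=2f_1(\bx)$ is zero, that is, if and only if $\bx\in|K_1|$.
    \item[\bf Case 2] Let $s_0>0$, and suppose that $\bx$ is a KKT point with multiplier $\mu$. For $j\in V_1\setminus\{a_1\}$,
    $$
    \partial_jf(\bx)\geq r_0>r_0-2\epsilon s_0\geq\partial_{a_0}f(\bx),
    $$
    so $x_j=0$. Hence $r_1=0$ and $\partial_{a_1}f(\bx)=0$, and thus $\mu\leq0$. Let $\by=(x_i/s_0)_{i\in V_0}$. For $i\in V_0$ we have $\partial_if(\bx)=s_0(\partial_if_0(\by)-2\epsilon)$. Therefore $\by\in\KKT(f_0)$ and $\mu=2s_0(f_0(\by)-\epsilon)$. The choice of $\epsilon$ gives $f_0(\by)=0$. Then $\mu<0=\partial_{a_1}f(\bx)$, so $x_{a_1}=0$ and $\bx\in|K_0|$.

    Conversely, at a point of $|K_0|$ all partial derivatives of $f$ are at least $-2\epsilon$, with equality on the support. So it is a KKT point.
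  \end{description}
  This proves the claim.
\end{proof}

%=====================================================================

\section{P-Tensors with Prescribed Solution Sets}

By Proposition \ref{prop_segment}, the solution set for a P-tensor cannot contain a flat simplex of positive dimension. We therefore place the complexes on a quadric, with the help of extra variables. Throughout this section,
$$
\by=(\bx,\bz)\in\R^n\times\R^k,\qquad s=x_1+\dots+x_n,\qquad \bc=({\bf 1},{\bf 0})\in\R^n\times\R^k .
$$
For a map $E:\R^{n+k}\to\R^{n+k}$, let $\Sigma(E)$ be the set of all $\by\in\Delta_n\times\R^k_+$ such that
\begin{align}
  &E_i(\by)=\min_{j\in[n]}E_j(\by)&&\text{for all }i\in\supp(\bx),\label{eq_sx}\\
  &E_{n+l}(\by)\geq0,\quad z_lE_{n+l}(\by)=0&&\text{for all }l\in[k].\label{eq_sz}
\end{align}
The next lemma shows that positivity has to be arranged only on the hyperplane $s=0$. Its second part is the usual rescaling between problems on a simplex and complementarity problems.

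\begin{lemma}\label{lem_lift}
  Let $E$ be a homogeneous polynomial map of degree $m-1$. Suppose that every nonzero $\by$ with $s=0$ satisfies
  \begin{equation}\label{eq_h}
    \left\{\begin{array}{ll}
      \langle\by,E(\by)\rangle>0, & \text{if $m$ is even},\\
      E_i(\by)>0\ \text{ for some }i\in\supp(\by), & \text{if $m$ is odd}.
    \end{array}\right.
  \end{equation}
  Then there is a P-tensor $\ten{A}$ of order $m$ and dimension $n+k$ with $\SOL(\ten{A},-\bc)\cong\Sigma(E)$. It can be taken positive definite if $m$ is even, and symmetric if $E$ is a gradient.
\end{lemma}
\begin{proof}
  For $\lambda\geq0$, put $F_\lambda=E+\lambda s^{m-1}\bc$. The added term is the gradient of $\lambda s^m/m$. Define $\theta_\lambda(\by)=\langle\by,F_\lambda(\by)\rangle$ for even $m$, and $\theta_\lambda(\by)=\max_iy_i^2(F_\lambda(\by))_i$ for odd $m$. In both cases $\theta_\lambda(\by)$ is continuous in $\by$ and nondecreasing in $\lambda$. For a unit vector $\by$, it is positive if $s=0$, and it tends to $+\infty$ with $\lambda$ if $s\neq0$. So the increasing open sets $\{\theta_\lambda>0\}$ cover the unit sphere, and one of them contains it. For this $\lambda$, the map $F=F_\lambda$ defines a P-tensor $\ten{A}$ with the stated additional properties.

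  Let $\by\in\SOL(\ten{A},-\bc)$. If $s=0$, then $\bx={\bf 0}$ and $y_iF_i(\by)=0$ for all $i$, so $\by={\bf 0}$ by \eqref{eq_p}. But ${\bf 0}$ is not a solution. Hence $s>0$, and homogeneity gives $\by/s\in\Sigma(F)=\Sigma(E)$. Conversely, let $\by\in\Sigma(F)$ and $\mu(\by)=\min_{j\in[n]}F_j(\by)$. The product $y_i^{m-1}F_i(\by)$ equals $x_i^{m-1}\mu(\by)$ for $i\leq n$ and is zero for $i>n$. So $\mu(\by)>0$ by \eqref{eq_p}. For $t>0$, the point $t\by$ is a solution exactly when $t^{m-1}\mu(\by)=1$. Thus $\by\mapsto\by/s$ and $\by\mapsto\mu(\by)^{-1/(m-1)}\by$ are mutually inverse continuous maps between the two sets.
\end{proof}

In the next two propositions $k=1$, and we use the quadratic form
$$
Q(\by)=\|\by\|^2+2sz-2s^2 .
$$
It equals $\|\by\|^2$ when $s=0$. On $\Delta_n\times\R_+$ it equals $\|\bx\|^2+(z+1)^2-3$, which is at least $-2$ and is negative at $z=0$. Therefore, on $\Delta_n\times\R_+$,
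\begin{equation}\label{eq_zeta}
  Q\geq0\ \text{ and }\ zQ=0\quad\Longleftrightarrow\quad Q=0\quad\Longleftrightarrow\quad z=\zeta(\bx):=\sqrt{3-\|\bx\|^2}-1 .
\end{equation}

Without symmetry, unwanted solutions can be excluded by pushing all points outside the target set towards one point of that set. A similar device is used for games in \cite{Vigeral16}.

\begin{proposition}\label{prop_general}
  Let $m\geq3$, and let $K$ be a flag complex with vertex set $[n]$. There is a P-tensor $\ten{A}$ of order $m$ and dimension $n+1$, positive definite if $m$ is even, such that $\SOL(\ten{A},-\bc)\cong|K|$.
\end{proposition}
\begin{proof}
  Let ${\bf d}\in\R^{n+1}$ have the entries $d_1=d_{n+1}=0$ and $d_i=1$ otherwise. Put
  $$
  E(\by)=\frac1n\,s^{m-3}f_K(\bx)\,{\bf d}+Q(\by)B(\by),\qquad
  B(\by)=\left\{\begin{array}{ll}
    \|\by\|^{m-4}\,(\bx,z+s), & m\text{ even},\\
    \|\by\|^{m-3}\,{\bf 1}, & m\text{ odd}.
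  \end{array}\right.
  $$
  Suppose that $s=0$. The first term of $E$ vanishes if $m\geq4$. If $m=3$, its entries are at most $\frac1{2n}(\sum_i|x_i|)^2\leq\frac12\|\by\|^2$ in absolute value. So $\langle\by,E(\by)\rangle=\|\by\|^m$ for even $m$, and $E_i(\by)\geq\frac12\|\by\|^{m-1}$ for odd $m$ and all $i$. Thus \eqref{eq_h} holds.

  On $\Delta_n\times\R_+$ we have $B_{n+1}>0$. By \eqref{eq_zeta}, condition \eqref{eq_sz} means $z=\zeta(\bx)$. At such a point $E_1=0$ and $E_2=\dots=E_n=f_K(\bx)/n\geq0$. So \eqref{eq_sx} holds if and only if $f_K(\bx)=0$ or $\supp(\bx)=\{1\}$, and the second alternative implies the first. Hence $\Sigma(E)$ is the graph of $\zeta$ over $|K|$, and Lemma \ref{lem_lift} applies.
\end{proof}

\begin{example}
  Take $m=3$, the cycle with four vertices, and $\lambda=3$. The resulting map on $\R^4\times\R$ is
  $$
  F_1=\|\bx\|^2+(z+s)^2,\qquad F_2=F_3=F_4=F_1+\tfrac14(x_1x_3+x_2x_4),\qquad F_5=F_1-3s^2 .
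  $$
  It defines a P-tensor, since $F_1,\dots,F_4>0$ for $\bx\neq{\bf 0}$ and $F_5=z^2$ for $\bx={\bf 0}$. The solution set for $\bq=-(1,1,1,1,0)^\top$ is homeomorphic to a circle. By Theorem \ref{thm_contractible}, this cannot happen for a symmetric P-tensor of any order or dimension.
\end{example}

\begin{proposition}\label{prop_sym}
  Let $m\geq4$, and let $f$ be a quadratic form on $\R^n$. There is a symmetric P-tensor $\ten{A}$ of order $m$ and dimension $n+1$ such that $\SOL(\ten{A},-\bc)\cong\KKT(f)$.
\end{proposition}
\begin{proof}
  Write $m-4=2j+e$ with $e\in\{0,1\}$, and put
  $$
  p=\big(\|\by\|^2+m^2s^2\big)^j(z+ms)^e,\qquad \Phi=s^{m-2}f(\bx)+Q^2p,\qquad E=\nabla\Phi .
  $$
  Let $s=0$ and $\by\neq{\bf 0}$. Since $m-2\geq2$, the first term of $\Phi$ and its gradient vanish. For even $m$, Euler's identity gives $\langle\by,E(\by)\rangle=m\|\by\|^m>0$. For odd $m$, the restriction of $\Phi$ to $s=0$ is $z\|\by\|^{m-1}$, so
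  $$
  E_{n+1}(\by)=\|\by\|^{m-1}+(m-1)z^2\|\by\|^{m-3}>0 .
  $$
  This gives \eqref{eq_h} when $z\neq0$. When $z=0$, the factor $z+ms$ vanishes, and $E_i(\by)=m\|\by\|^{m-1}>0$ for all $i\in[n]$. Thus \eqref{eq_h} holds in all cases.

  On $\Delta_n\times\R_+$ we have $p>0$ and
  $$
  E_{n+1}=Q\,p\,\Big(4(z+1)+Q\,\frac{\partial_zp}{p}\Big),\qquad
  0\leq\frac{\partial_zp}{p}=\frac{2jz}{\|\by\|^2+m^2}+\frac{e}{z+m}\leq\frac{j+e}{m}\leq1 .
  $$
  As $Q\geq-2$, the large bracket is at least $2$. So $E_{n+1}$ has the sign of $Q$, and \eqref{eq_sz} means $z=\zeta(\bx)$. There the gradient of $Q^2p$ vanishes, and $E_i=\partial_if(\bx)+(m-2)f(\bx)$ for $i\in[n]$. Hence $\Sigma(E)$ is the graph of $\zeta$ over $\KKT(f)$, and Lemma \ref{lem_lift} applies.
\end{proof}

The square $Q^2$ is not available in order three. By Theorem \ref{thm_isolated}, a component of positive dimension cannot contain a local minimizer in this order. We build such components from inflection points instead.

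\begin{proposition}\label{prop_cubic}
  Let $X$ be a triangulable space with an isolated point. There is a symmetric P-tensor $\ten{A}$ of order three such that $\SOL(\ten{A},\bq)\cong X$ for $\bq=(-1,0,\dots,0)^\top$.
\end{proposition}
\begin{proof}
  If $X$ is a point, take the one-dimensional tensor with entry $1$. Otherwise $X$ is homeomorphic to the disjoint union of a point and $|K|$, where $K$ is a flag complex with vertex set $[N-1]$ and $N\geq2$. For $\bz=(\bv,w)\in\R^N\times\R$ and $\epsilon>0$, write $f_K=f_K(v_1,\dots,v_{N-1})$ and put
  $$
  t=\sum_{i=1}^Nv_i,\qquad u=w+t-5N,\qquad g=\epsilon\big(f_K+(t-1)^2\big),\qquad \psi=\|\bv\|^2-2v_N,
  $$
  $$
  h(\bz)=\tfrac13u^3+ug+(t-1)\psi .
  $$
  The cubic part of $h$ is
  $$
  h_3=\tfrac13(w+t)^3+t\|\bv\|^2+\epsilon(w+t)(f_K+t^2).
  $$
  For $\epsilon=0$, the map $\nabla h_3$ defines a P-tensor. Indeed, if $\bv\neq{\bf 0}$, then $\sum_itv_i=t^2\geq0$ shows that $tv_i\geq0$ for some $i\in\supp(\bv)$, and then $\partial_{v_i}h_3=(w+t)^2+\|\bv\|^2+2tv_i>0$. If $\bv={\bf 0}$ and $w\neq0$, then $\partial_wh_3=w^2>0$. By openness, we can fix $\epsilon>0$ with $9\epsilon^2\leq1/N$ such that $\nabla h_3$ still defines a P-tensor.

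  Take $n=1$ and $k=N+1$, and let $E$ be the gradient of the cubic form $x^3h(\bz/x)$. At $x=0$ its last $k$ components are $\nabla h_3(\bz)$, so \eqref{eq_h} holds. Moreover $\Sigma(E)=\{1\}\times Z$, where
  $$
  Z=\{\bz\geq{\bf 0}:\ \nabla h(\bz)\geq{\bf 0},\ \langle\bz,\nabla h(\bz)\rangle=0\}.
  $$
  By Lemma \ref{lem_lift}, it remains to show that $Z\cong X$. For $\bz\geq{\bf 0}$ we have $g\geq0$ and
  $$
  \partial_wh=u^2+g\geq0,\qquad \partial_{v_i}h=u^2+g+u\,\partial_ig+\psi+(t-1)\partial_i\psi .
  $$
  \begin{description}
    \item[\bf Case 1] Let $w>0$. Membership in $Z$ requires $u=g=0$, that is, $t=1$, $f_K=0$ and $w=5N-1$. Then $\partial_{v_i}h=\psi$ for all $i$. Since $\bv\neq{\bf 0}$, such a point lies in $Z$ if and only if $\psi=0$. At the vertex $v_N=1$ of $\Delta_N$ we have $\psi=-1$. Every other point of $\Delta_N$ is uniquely of the form $\bv=(r{\bf a},1-r)$ with ${\bf a}\in\Delta_{N-1}$ and $0<r\leq1$, and there $\psi=r^2(1+\|{\bf a}\|^2)-1$. So the points of $Z$ with $w>0$ are given by ${\bf a}\in|K|$ and $r=(1+\|{\bf a}\|^2)^{-1/2}$. They form a homeomorphic copy of $|K|$ in the hyperplane $w=5N-1$.
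    \item[\bf Case 2] Let $w=0$. At $\bv={\bf 0}$ we have $\partial_{v_i}h\geq25N^2$ for all $i$, so ${\bf 0}\in Z$. Now let $\bv\geq{\bf 0}$ be nonzero. Then
    $$
    \langle\bz,\nabla h\rangle=t(u^2+g)+u\langle\bv,\nabla g\rangle+(3t-2)\|\bv\|^2-(4t-2)v_N .
    $$
    We have $t^2/N\leq\|\bv\|^2\leq t^2$ and $0\leq v_N\leq t$. From $0\leq2f_K\leq t^2$ we also get $|\langle\bv,\nabla g\rangle|=\epsilon|2f_K+2t(t-1)|\leq3\epsilon t(t+1)$. Hence
    $$
    t^{-1}\langle\bz,\nabla h\rangle\geq u^2-3\epsilon|u|(t+1)+\frac{3t^2}{N}-6t .
    $$
    Furthermore,
    $$
    3\epsilon|u|(t+1)\leq\frac{u^2}{2}+9\epsilon^2(t^2+1)\leq\frac{u^2}{2}+\frac{t^2}{N}+1,\qquad 6t\leq\frac{t^2}{N}+9N .
    $$
    Since $N\geq2$ and $t-u=5N$, it follows that
    $$
    t^{-1}\langle\bz,\nabla h\rangle\geq\frac{u^2+t^2}{N}-9N-1\geq\frac{25N}{2}-9N-1>0 .
    $$
    So ${\bf 0}$ is the only point of $Z$ with $w=0$.
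  \end{description}
  The two cases together give $Z\cong X$.
\end{proof}

%=====================================================================

\section{Classification of Solution Sets and Some Consequences}

The restrictions of Sections 2 and 3 match the constructions of Sections 4 and 5. This gives our main theorem.

\begin{theorem}\label{thm_main}
  Fix an order $m\geq3$, and let $X$ be a topological space.
  \begin{description}
    \item[\rm (i)] $X\cong\SOL(\ten{A},\bq)$ for some P-tensor $\ten{A}$ of order $m$ and some $\bq$ if and only if $X$ is nonempty and triangulable. For even $m$, the same holds for positive definite tensors.
    \item[\rm (ii)] For $m\geq4$, $X\cong\SOL(\ten{A},\bq)$ for some symmetric P-tensor $\ten{A}$ of order $m$ and some $\bq$ if and only if $X$ is nonempty, triangulable, and either contractible or disconnected.
    \item[\rm (iii)] $X\cong\SOL(\ten{A},\bq)$ for some symmetric P-tensor $\ten{A}$ of order three and some $\bq$ if and only if $X$ is triangulable and has an isolated point.
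  \end{description}
  In each case, $\bq$ can be chosen with entries in $\{0,-1\}$.
\end{theorem}
\begin{proof}
  All these solution sets are nonempty and triangulable by Proposition \ref{prop_segment}. The further conditions in (ii) and (iii) are necessary by Theorems \ref{thm_contractible} and \ref{thm_isolated}. Sufficiency follows in (i) from Proposition \ref{prop_general}, in (ii) from Theorem \ref{thm_quadratic} and Proposition \ref{prop_sym}, and in (iii) from Proposition \ref{prop_cubic}.
\end{proof}

\begin{example}
  Let $Y$ be a closed connected smooth manifold of positive dimension. Then $Y$ is triangulable and not contractible. So it occurs as a solution set for a P-tensor of every order $m\geq3$, but never for a symmetric one. Once an isolated point is added, it occurs for a symmetric P-tensor of every order $m\geq3$. A closed interval occurs for symmetric P-tensors of order $m$ if and only if $m\geq4$.
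\end{example}

The exceptional role of order three is caused by the P-property. It disappears for the larger class considered in Section 3.

\begin{corollary}
  Fix $m\geq2$. Up to homeomorphism, the solution sets for symmetric strictly copositive tensors of order $m$ are exactly the nonempty triangulable spaces which are contractible or disconnected. The same is true of the KKT sets of quadratic forms on simplices.
\end{corollary}
\begin{proof}
  Let $f$ be a quadratic form on $\R^n$, and put $F=\nabla(s^{m-2}f)+\lambda s^{m-1}{\bf 1}$. On $\Delta_n$ we have $\langle\bx,F(\bx)\rangle=mf(\bx)+\lambda$. So for large $\lambda$, the map $F$ defines a symmetric strictly copositive tensor $\ten{A}$. The second paragraph of the proof of Lemma \ref{lem_lift} uses \eqref{eq_p} only at nonnegative vectors, where it follows from strict copositivity. With $k=0$, it gives $\SOL(\ten{A},-{\bf 1})\cong\Sigma(F)=\KKT(f)$.

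  Thus each such KKT set is homeomorphic to such a solution set. By Section 3, each such solution set is nonempty, triangulable, and contractible or disconnected. By Theorem \ref{thm_quadratic}, each space with these properties is homeomorphic to such a KKT set.
\end{proof}

\begin{remark}
  By Lemma \ref{lem_tools}(i), the classification in Theorem \ref{thm_main}(i) also holds for every class which contains the P-tensors and has nonempty compact solution sets. This includes the R-tensors and ER-tensors treated in \cite{Wang16} and the R$_0$-tensors of nonzero degree treated in \cite{Gowda17}.
\end{remark}

%=====================================================================

\section{Conclusions}

The nonemptiness and compactness theorem for P-tensor complementarity problems has been refined to an exact list of the possible solution sets up to homeomorphism. Symmetry has been shown to force a connected solution set to be contractible and, in order three, to force an isolated solution. The constructions show that there are no other topological restrictions. They let the dimension of the tensor grow with the prescribed space, and in the contractible symmetric case that dimension depends on the auxiliary complex in Whitehead's theorem. The classification in a fixed dimension, and the corresponding question for P$_0$-tensors, have not been addressed here.

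%=====================================================================

\end{document}
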